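\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{\mathsf{KL}}}
\newcommand{\TV}{\operatorname{\mathsf{TV}}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\re}{\operatorname{Re}}

\title{Cluster expansion of R\'enyi divergences:\\ Exact optimal error for detecting bounded-degree planted subgraphs}
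\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sparse subgraph planted in an Erd\H{o}s--R\'enyi graph can often be detected at densities far above those at which it can be recovered. In this intermediate phase the optimal testing error vanishes, often at a stretched exponential rate, and it is governed by graphs that are atypical under both hypotheses. We study this error for an arbitrary planted graph or uniform hypergraph of bounded degree. Suppose that the edge density is at most $1/2$ and exceeds the spread threshold of the planted graph by a factor $n^\varepsilon$, and that the $\chi^2$-divergence tends to infinity. We determine the optimal error up to a factor $1+o(1)$, and we give a randomized polynomial-time test that attains it up to the same factor. At these densities, the Kullback--Leibler divergence and all R\'enyi divergences of order less than one equal a finite cluster expansion plus $o(1)$. For matchings of linear size, Hamilton cycles and triangle factors, with equal average densities under the two hypotheses, we also find the error exponent in the entire range between the spread and detection thresholds. The main tool is a polynomial substitute for fractional powers of the likelihood ratio, whose moments have convergent cluster expansions.
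\end{abstract}

\tableofcontents

\section{Introduction}

Most results on detecting a planted subgraph locate the threshold at which testing becomes possible. For a few models, the limiting error inside the critical window is also known. Much less is known past the threshold, where the error tends to zero. How small is it, and can an efficient test make it that small? For independent samples, the first question is answered by the theorems of Chernoff and Bahadur--Rao \cite{BR}, and the second does not arise. In a planted model the likelihood ratio is a random partition function, and both questions concern its large deviations.

\subsection{Planted sparse subgraphs}

Our starting point is the work of Wee and Mao \cite{WM}. They plant a matching that covers a small constant fraction of the vertices, and test against $G(n,q)$ with the same average density. They prove that for $q\asymp n^{-1/2}$ the log-likelihood ratio is asymptotically normal and the signed wedge count is an optimal test. Recovery of the matching becomes possible only at $q\asymp1/n$ \cite{DWXY}. This leaves the wide range $n^{-1}\ll q\ll n^{-1/2}$.

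We treat this range, and its analogue for every bounded-degree graph or hypergraph $\Gamma$. The role of $1/n$ is played by the \emph{spread threshold} $p_*$ of $\Gamma$, defined in \eqref{eq:spread}. Let $L$ be the likelihood ratio of the planted model $\cP$ to the null model $\cQ$, and let $\sigma^2=\log\EE_\cQ L^2$. When $n^\varepsilon p_*\le q\le1/2$ and $\sigma\to\infty$, we prove that
\begin{equation}\label{eq:intro}
1-\TV(\cP,\cQ)=(1+o(1))\,\frac{4}{\sqrt{2\pi}\,\sigma}\exp\Big(\min_{0\le s\le1}\Lambda_D(s)\Big),
\end{equation}
where $\Lambda_D$ is an explicit polynomial of bounded degree. The exponent is $-(1+o(1))\sigma^2/8$. Three further results accompany this formula.
\begin{itemize}
\item Under the same assumptions, a randomized polynomial-time test has error within a factor $1+o(1)$ of \eqref{eq:intro}. Hence there is no statistical-to-computational gap even in relative error.
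\item At the same densities, $\log\EE_\cQ L^s=\Lambda_D(s)+o(1)$ for $0<s\le1$, and $\KL(\cP\|\cQ)=\Lambda_D'(1)+o(1)$.
\item The exponent remains correct whenever $q/p_*\to\infty$, provided that $\sigma\to\infty$ and $\sigma^2\ge|\Gamma|(p_*/q)^{O(1)}$. This includes densities at which the null graph typically contains no copy of $\Gamma$.
\end{itemize}
For instance, for a perfect matching with equal average densities and $n^{-5/7}\ll q\ll n^{-1/2}$,
\begin{equation}\label{eq:pm}
1-\TV(\cP,\cQ)=(1+o(1))\,4q\sqrt{\frac n\pi}\,\exp\Big(-\frac1{16nq^2}-\frac5{24n^2q^3}\Big).
\end{equation}
So the Gaussian formula from the critical window first fails at $q\asymp n^{-2/3}$.

\subsection{Cluster expansion}

Wee and Mao expand $\log L$ as a sum over clusters, and their restriction on the size of the matching comes from requiring absolute convergence. They ask whether a formal expansion can be shown to carry correct information beyond that range, and they propose factors and hypergraphs as further targets.

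We expand $\log\EE_\cQ L^s$ instead. The obstacle is that $L^s$ is not a polynomial in the edges. We replace it by a polynomial $Z^{[s]}$, obtained from the formal series of $L^s$ by deleting every term that contains a large cluster. We call $Z^{[s]}$ a \emph{fractional replica}. The expectation of a product of fractional replicas is a polymer partition function in which every edge is covered at least twice. This makes its cluster expansion converge whenever $q\gg p_*$, even for spanning $\Gamma$. Replicas with negative exponent serve as approximate inverses. They show that $Z^{[s]}$ approximates $L^s$ under exponentially tilted measures, and this gives the negative results.

The positive result needs a second idea, because subgraph counts have heavy tails. For example, a clique on $O(n^{1/3})$ vertices imitates the triangle count of a triangle factor, and for small $q$ it is far more likely than \eqref{eq:intro}. Our test first deletes such configurations by a random rule that barely increases the probability of any output graph. It then evaluates the truncated expansion of $\log L$.

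\subsection{Related work}

\paragraph{Planted subgraphs}
The critical window for perfect matchings, Hamilton cycles and spanning trees is implicit in the work of Janson \cite{Janson}. Addario-Berry, Angel, Lugosi, R\'acz and Schramm \cite{AALRS} prove that $n^{-1/2}$ is the detection threshold for perfect matchings and spanning trees. Villani and Yang \cite{VY} study hypergraph matchings, Narang, Perkins and Wee \cite{NPW} the critical window for stars, and Elimelech and Huleihel \cite{EH} thresholds for general graphs. Moitra and Wein \cite{MW} study the error of efficient tests in the spiked Wigner model. These works concern thresholds or errors of constant order. We are not aware of earlier asymptotics for the vanishing optimal error in the phase considered here.

\paragraph{Zeros of random partition functions}
Approximating a zero-free polynomial through the Taylor series of its logarithm is Barvinok's method \cite{Barvinok}. Eldar and Mehraban \cite{EM} bound the number of zeros of a random permanent by Jensen's formula and a second moment. Bencs, Huang, Lee, Liu and Regts \cite{BHLLR} and Koehler and Leung \cite{KLe} reweight the second moment by the first terms of the expansion, and \cite{KLe} also applies a cluster expansion to the resulting moment. Appendix~\ref{app:lr} follows this strategy, with fractional replicas supplying the reweighting to every order. The formula for powers of a partition function in terms of chromatic polynomials is classical; see \cite{Stanley}.

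\paragraph{Cumulants and deviations}
Our test is inspired by the deletion method \cite{JR} and by the derivative bounds of Kim and Vu \cite{KV}. Isaev \cite{Isaev} approximates exponential moments by truncated cumulant series under uniform smoothness assumptions. The proof of Lemma~\ref{lem:shape} is a form of Marcinkiewicz's argument \cite{Mar}. The passage from complex moments to precise deviations is standard \cite{BR,FMN}.

\subsection{Notation}

A graph is a subset of $\cE=\binom{[n]}r$, identified with its indicator vector, and $N=|\cE|$. The random graph $G(n,q)$ contains each element of $\cE$ independently with probability $q$. For an edge set $J$, let $V(J)$ be the set of vertices it covers, $v(J)=|V(J)|$, and $x^J=\prod_{e\in J}x_e$. We write $(n)_v$ for the falling factorial, $\kappa$ for joint cumulants and $\kappa_j$ for the $j$th cumulant. Expectations and cumulants are under $\cQ$ unless indicated otherwise. Implicit constants depend only on parameters declared to be fixed, and $n$ is large.

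\section{Main results for detecting a planted subgraph}

\subsection{Problem formulation}

\begin{definition}[The planted subgraph model]
Let $\Gamma\subseteq\cE$ have $k\ge1$ edges, and let $S$ be its image under a uniformly random permutation of $[n]$. The planted distribution $\cP$ is the law of the union of $S$ and an independent $G(n,p)$. The spread threshold of $\Gamma$ is
\begin{equation}\label{eq:spread}
p_*=\max_{\emptyset\ne T\subseteq\cE}\PP(T\subseteq S)^{1/|T|}.
\end{equation}
\end{definition}

Note that $p_*\ge k/N$. Up to a factor $O(\log n)$, the density $p_*$ is the threshold for containing a copy of $\Gamma$ \cite{FKNP}.

\begin{problem}[Detection of a planted subgraph]
Given $A$, test $A\sim\cQ=G(n,q)$ against $A\sim\cP$. For $t\in\mathbb R$, the risk of a possibly randomized test $\varphi$ is
\[
\cR_t(\varphi)=e^t\,\cQ(\varphi=1)+\cP(\varphi=0).
\]
\end{problem}

The minimal risk is $\cR_t^*=\EE\min(L,e^t)$, where $L=d\cP/d\cQ$. In particular $\cR_0^*=1-\TV(\cP,\cQ)$, and varying $t$ traces the trade-off between the two errors. As above, $\sigma^2=\log\EE L^2$.

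\begin{assumption}\label{as}
The integers $r\ge2$ and $\Delta\ge1$ are fixed, and $\Gamma=\Gamma_n$ has maximum degree at most $\Delta$. The densities satisfy $p\le q\le p+k/N$, $q\le1/2$, and $\eta:=p_*/q\to0$.
\end{assumption}

This includes both settings of \cite{WM}: equal ambient densities, $q=p$, and equal average densities, $q=p+(1-p)k/N$.

Put $\chi_e=A_e/q-1$ and $\delta=(q-p)/(1-q)\le2k/N$. Comparing the two models edge by edge, conditionally on $S$, gives
\begin{equation}\label{eq:Z}
L=Z(\chi),\qquad\text{where}\qquad Z(x)=\EE_S\prod_{e\in S}(1+x_e)\prod_{e\notin S}(1-\delta x_e).
\end{equation}
Define $f_b=f_b(A)$ by the formal series $\log Z(z\chi)=\sum_{b\ge1}f_bz^b$. Each $f_b$ is a polynomial in $A$ of degree at most $b$. The \emph{truncated cluster expansion} of $\log\EE L^s$ is
\begin{equation}\label{eq:Lambda}
\Lambda_D(s)=\sum_{j=1}^D\frac{s^j}{j!}\sum_{b_1+\dots+b_j\le D}\kappa(f_{b_1},\dots,f_{b_j}).
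\end{equation}

\subsection{R\'enyi divergences and the optimal error}

The R\'enyi divergence of order $s$ is $(s-1)^{-1}\log\EE L^s$. Finitely many terms of the expansion determine it.

\begin{theorem}\label{thm:renyi}
Fix $\varepsilon,a>0$. Suppose that Assumption~\ref{as} holds and $q\ge n^\varepsilon p_*$. For every sufficiently large fixed $D$, uniformly in $0<s\le1$,
\[
\log\EE L^s=\Lambda_D(s)+O(n^{-a}),\qquad \KL(\cP\|\cQ)=\Lambda_D'(1)+O(n^{-a}).
\]
\end{theorem}

By Corollary~\ref{cor:rep} below, the first formula also holds for $s=0,1,\dots,D$. Thus the fractional moments of $L$ are obtained by polynomial interpolation of the logarithms of its integer moments, as the replica method predicts.

\begin{theorem}\label{thm:risk}
Fix $\varepsilon>0$ and $0\le\tau<1/2$. Suppose that Assumption~\ref{as} holds, $q\ge n^\varepsilon p_*$, and $\sigma\to\infty$. For every sufficiently large fixed $D$, uniformly in $|t|\le\tau\sigma^2$,
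\[
\cR_t^*=\frac{1+o(1)}{\sqrt{2\pi}\,\sigma\,(1/4-t^2/\sigma^4)}\exp\Big(\min_{0\le s\le1}\{\Lambda_D(s)+(1-s)t\}\Big).
\]
\end{theorem}

\subsection{An efficient optimal test}

Evaluating $L$ amounts to counting copies of $\Gamma$, which is intractable in general. Nevertheless the optimal risk can be attained efficiently. Running time counts arithmetic operations and random draws.

\begin{theorem}\label{thm:test}
Fix $a>0$. Under the assumptions of Theorem~\ref{thm:risk}, there is a randomized statistic $\widehat F$, computable in polynomial time from $A,\Gamma,p,q$, such that the tests $\varphi_t=\one\{\widehat F>t\}$ satisfy
\[
\cR_t(\varphi_t)\le(1+O(n^{-a}))\,\cR_t^*\qquad\text{uniformly in }|t|\le\tau\sigma^2 .
\]
\end{theorem}

The statistic is defined in Appendix~\ref{app:test}, and the three theorems are proved in Appendix~\ref{app:lr}.

\subsection{Error exponents down to the spread threshold}

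The next result, proved in Appendix~\ref{app:near}, allows $q/p_*$ to diverge arbitrarily slowly.

\begin{theorem}\label{thm:near}
Suppose that Assumption~\ref{as} holds. For fixed $D\ge2$ and fixed rational $s\in(0,1)$,
\begin{equation}\label{eq:asymp}
\log\EE L^s=\Lambda_D(s)+O\big(1+k\eta^{(D+1)/2}\big).
\end{equation}
If also $\sigma\to\infty$ and $\sigma^2\ge k\eta^a$ for some fixed $a$, then for every fixed $s\in(0,1)$,
\[
\log\EE L^s\sim-\frac{s(1-s)}2\sigma^2,\qquad \KL(\cP\|\cQ)\sim\frac{\sigma^2}2,\qquad \log\cR_0^*\sim-\frac{\sigma^2}8 .
\]
\end{theorem}

\begin{corollary}\label{cor:ex}
Let $r=2$ and take equal average densities. Then \eqref{eq:pm} holds in its stated range, and so do the following asymptotics.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
$\Gamma$ & range & $-\log\cR_0^*\sim$\\\hline
matching with $k\sim cn/2$, $c\in(0,1]$ fixed & $n^{-1}\ll q\ll n^{-1/2}$ & $c^4/(16nq^2)$\\
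Hamilton cycle & $n^{-1}\ll q\ll n^{-1/2}$ & $1/(4nq^2)$\\
triangle factor & $n^{-2/3}\ll q\ll n^{-1/3}$ & $1/(12nq^3)$\\\hline
\end{tabular}
\end{center}
\end{corollary}

\section{Cluster expansion for fractional replicas}

Assumption~\ref{as} is in force from now on, and $D\ge2$ is fixed. We use $p_*$ only through the bound $\PP(T\subseteq S)\le p_*^{|T|}$, so it may be replaced by a larger number as long as $\eta\to0$.

\subsection{The likelihood ratio as a polymer partition function}

A \emph{site} is a vertex of $\Gamma$, a vertex of the observed graph, or an edge in $\cE$; the two vertex sets are regarded as disjoint. A \emph{polymer} $\gamma$ carries a set of sites $\Sigma(\gamma)$ and a real weight $w(\gamma)$. The edges among its sites form a nonempty set $E(\gamma)$, and its \emph{size} is $|\gamma|=|E(\gamma)|$. A family of polymers is \emph{compatible} if their site sets are disjoint. A \emph{cover} of $U\subseteq\cE$ is a compatible family that contains every edge of $U$ and each of whose members contains an edge of $U$.

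\begin{lemma}\label{lem:polymer}
There is a finite set of polymers with $|\Sigma(\gamma)|\le3r|\gamma|$ such that
\[
Z(x)=\sum_{\cC\text{ compatible}}\ \prod_{\gamma\in\cC}w(\gamma)x^{E(\gamma)}.
\]
For a constant $K=K(r,\Delta)$, the weights $\bar w(\gamma)=|w(\gamma)|K^{-|\gamma|}$ satisfy:
\begin{enumerate}
\item[(i)] $\sum_{\gamma:\,v\in\Sigma(\gamma)}\bar w(\gamma)\le1$ for each site $v$, and $\sum_\gamma\bar w(\gamma)\le rk$;
\item[(ii)] $\sum_{\cC\text{ cover of }U}\prod_{\gamma\in\cC}\bar w(\gamma)\le(2p_*)^{|U|}$ for each $U\subseteq\cE$.
\end{enumerate}
The system is invariant under relabeling the observed graph. The polymers of bounded size can be listed, with their weights, in polynomial time.
\end{lemma}

For a tuple $\omega=(\gamma_1,\dots,\gamma_j)$ of possibly repeated polymers, write $|\omega|=\sum_i|\gamma_i|$, $E(\omega)=\bigcup_iE(\gamma_i)$, $\Sigma(\omega)=\bigcup_i\Sigma(\gamma_i)$ and $x^\omega=\prod_ix^{E(\gamma_i)}$. Extend $w$ and $\bar w$ multiplicatively. The \emph{excess} $\ex(\omega)=|\omega|-|E(\omega)|$ counts repeated edges. The \emph{incompatibility graph} on $[j]$ joins two indices if their polymers share a site, and $\omega$ is a \emph{cluster} if this graph is connected. Let $P_\omega$ be the chromatic polynomial of this graph. As formal series in $x$,
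\begin{equation}\label{eq:power}
Z(x)^s=\sum_{j\ge0}\frac1{j!}\sum_{\omega=(\gamma_1,\dots,\gamma_j)}P_\omega(s)\,w(\omega)\,x^\omega .
\end{equation}
Indeed, for a positive integer $s$ both sides sum over $s$-tuples of compatible families, and each coefficient is a polynomial in $s$. Differentiating at $s=0$ gives the usual cluster expansion: $f_b$ is a sum of $w(\omega)\chi^\omega$ over clusters with $|\omega|=b$, with coefficients bounded in terms of $b$.

\subsection{Moments of fractional replicas}

\begin{definition}[Fractional replica]
For $s\in\mathbb C$, let $Z^{[s]}(x)$ be the sum \eqref{eq:power} restricted to tuples whose incompatibility graph has no component with more than $D$ vertices.
\end{definition}

This is a polynomial of degree at most $DN$ that agrees with $Z^s$ in all degrees up to $D$. Moreover $Z^{[0]}=1$, $Z^{[1]}=Z$, and the complex conjugate of $Z^{[s]}(z\chi)$ is $Z^{[\bar s]}(\bar z\chi)$. The following estimate is the basis of the paper. It is proved, together with Lemma~\ref{lem:polymer}, in Appendix~\ref{app:ce}.

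\begin{proposition}\label{prop:rep}
There is $c=c(r,\Delta,D)>0$ with the following property. If $\ell$ is a positive integer, $\alpha,\varrho\ge1$ and $\ell\alpha\varrho\le c\eta^{-1/2}$, then on the polydisc $|s_i|\le\alpha$, $|z_i|\le\varrho$,
\[
\EE\prod_{i=1}^\ell Z^{[s_i]}(z_i\chi)=\exp\Psi(\mathbf s,\mathbf z),
\]
where $\Psi$ is analytic, $\Psi(\mathbf s,\mathbf 0)=0$, and $|\Psi|\le rk$.
\end{proposition}

Up to total degree $D$ in $\mathbf z$, the function $\Psi$ agrees with the formal series $\log\EE\exp(\sum_bu_bf_b)$, where $u_b=\sum_is_iz_i^b$. Its Taylor polynomial of degree $D$ is therefore
\[
\cK_D(u)=\sum_{j=1}^D\frac1{j!}\sum_{b_1+\dots+b_j\le D}\kappa(f_{b_1},\dots,f_{b_j})\,u_{b_1}\cdots u_{b_j}.
\]
Note that $\cK_D(s,s,\dots)=\Lambda_D(s)$. For the rest of the paper, set $R=\eta^{-1/8}$.

\begin{corollary}\label{cor:rep}
If $\ell\alpha\varrho\le R^{5/2}$, then $\Psi(\mathbf s,\mathbf z)=\cK_D(u)+O(kR^{-D})$ on the polydisc.
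\end{corollary}

\begin{proof}
Since $R^{7/2}\le cR^4$, the function $y\mapsto\Psi(\mathbf s,y\mathbf z)$ is analytic and bounded by $rk$ on $|y|\le R$. Apply Cauchy's estimates and set $y=1$.
\end{proof}

\begin{corollary}\label{cor:cum}
Let $\kappa^0$ and $\kappa^1$ denote cumulants under $\cQ$ and $\cP$, and let $F=f_1+\dots+f_D$. For $i\in\{0,1\}$, fixed $b_1,\dots,b_j$, and $|y|\le1$,
\begin{align}
\kappa^i(f_{b_1},\dots,f_{b_j})&=O\big(k\eta^{(b_1+\dots+b_j)/2}\big),\label{eq:cum}\\
\sum_{j=1}^D\frac{y^j}{j!}\kappa_j^i(F)&=\Lambda_D(i+y)+O(kR^{-D}).\label{eq:cumsum}
\end{align}
\end{corollary}

\begin{proof}
Include a replica with $(s_0,z_0)=(i,1)$, which equals $L^i$. If the truncation parameter is at least $\sum_l b_l$, the cumulant in \eqref{eq:cum} is the coefficient of $\prod_{l=1}^js_lz_l^{b_l}$ in $\Psi$. Cauchy's estimates with $\varrho\asymp\eta^{-1/2}$ give \eqref{eq:cum}.

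Next expand the left side of \eqref{eq:cumsum} multilinearly. By \eqref{eq:cum}, the terms with $\sum_l b_l>D$ are within the error. The others form the degree-$D$ Taylor polynomial of $z\mapsto\Psi((i,y),(1,z))$, evaluated at $z=1$. By Cauchy's estimates their sum is $\Psi((i,y),(1,1))+O(kR^{-D})$. Now apply Corollary~\ref{cor:rep}.
\end{proof}

\subsection{The expansion is nearly quadratic}

Which clusters dominate $\Lambda_D$ depends on $\Gamma$, and there can be cancellations among them. A positivity argument avoids computing them.

\begin{lemma}\label{lem:shape}
We have $\Lambda_D(0)=\Lambda_D(1)=0$, and for complex $|\zeta|\le R$,
\[
\Lambda_D''(\zeta)=\sigma^2+O\big((1+|\zeta|)\sigma^2/R+kR^{-D}\big).
\]
\end{lemma}

\begin{proof}
The value at $0$ is clear, and the value at $1$ follows from $\EE Z(z\chi)=1$.

We claim that if a real polynomial $h(\zeta)=\sum_{j=2}^Dh_j\zeta^j$ satisfies $\re h(\zeta)\le h(\re\zeta)+\beta$ on the unit disc, then $|h_j|\le C_D(|h_2|+\beta)$ for all $j$. If not, normalizing and taking a limit gives a nonzero example with $h_2=\beta=0$. Let $h_j$, with $j\ge3$, be its first nonzero coefficient. Letting $\zeta\to0$ along rays shows that $h_j(\cos j\theta-\cos^j\theta)\le0$ for all $\theta$. But the bracket is positive at $\theta=2\pi/j$ and negative at $\theta=\pi/j$. This proves the claim.

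For $|\zeta|\le R$, apply Corollary~\ref{cor:rep} to both sides of $|\EE Z^{[\zeta/2]}(\chi)^2|\le\EE|Z^{[\zeta/2]}(\chi)|^2$. With $\beta=kR^{-D}$, this gives $\re\Lambda_D(\zeta)\le\Lambda_D(\re\zeta)+O(\beta)$. Write $\Lambda_D(\zeta)=\sum_j\lambda_j\zeta^j$. After rescaling by $R$, the claim gives $\lambda_j=O((|\lambda_2|+\beta)R^{2-j})$ for $j\ge3$. Finally, by Corollary~\ref{cor:rep},
\[
\sigma^2+O(\beta)=\Lambda_D(2)-2\Lambda_D(1)=2\lambda_2+O\big((|\lambda_2|+\beta)/R\big).
\]
Thus $2\lambda_2=\sigma^2+O(\sigma^2/R+\beta)$, and the lemma follows.
\end{proof}

\section{First few terms of the expansion}

We derive Corollary~\ref{cor:ex} from the theorems. Let $r=2$ and take equal average densities. Then $Z(x)=\sum_Tm_Tx^T$, where $m_T=(1+\delta)^{|T|}\,\EE_S\prod_{e\in T}(S_e-k/N)$. In particular $f_1=0$, and
\[
\EE Z(z\chi)^2=1+\sum_{j\ge2}a_jz^{2j},\qquad a_j=\Big(\frac{1-q}q\Big)^j\sum_{|T|=j}m_T^2 .
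\]
Proposition~\ref{prop:rep} and Cauchy's estimates give $a_3=O(k\eta^3)$ and $\sigma^2=a_2+a_3+O(k\eta^4)$.

If $T$ has $v$ vertices and $l$ components, it has at most $n^l\Delta^{v-l}$ embeddings into $\Gamma$. Hence $\PP(T\subseteq S)\le e^v(\Delta/n)^{v-l}$. It follows that $p_*\asymp1/n$ for our matchings and for Hamilton cycles, and $p_*\asymp n^{-2/3}$ for triangle factors; the lower bounds come from one edge and one triangle. It also follows that $m_T=O(n^{-|T|})$ for forests of bounded size. Multiply the identity $\sum_e(S_e-k/N)=0$ by one or two further factors and take expectations. This gives, in turn, $m_T=O(n^{-3})$ for two disjoint edges, $O(n^{-4})$ for a wedge and a disjoint edge, and $O(n^{-5})$ for three disjoint edges.

There are $(1+o(1))n^3/2$ wedges. Each has $m_T\sim-c^2/n^2$ for a matching, and $m_T\sim-2/n^2$ when $\Gamma$ is $2$-regular. For a triangle factor, each triangle has $m_T\sim2/n^2$. In the ranges of Corollary~\ref{cor:ex} we obtain, respectively,
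\[
\sigma^2\sim\frac{c^4}{2nq^2},\qquad\sigma^2\sim\frac2{nq^2},\qquad\sigma^2\sim\frac2{3nq^3}.
\]
In each case $\sigma\to\infty$ and $\sigma^2\ge k\eta^4$, so Theorem~\ref{thm:near} gives the table.

Now take a perfect matching and $n^{-5/7}\ll q\ll n^{-1/2}$. Then $k\eta^{7/2}\to0$, so \eqref{eq:cum} gives $\Lambda_D=\Lambda_6+o(1)$ on $[0,1]$ for $D\ge6$. Since $f_1=0$, the polynomial $\Lambda_6$ has degree at most three. Its values at $0,1,2,3$ are read off from $\log\EE Z(z\chi)^s$, and they give
\[
\Lambda_6(s)=\binom s2(a_2+a_3)+\binom s3\EE f_2^3 .
\]
Up to factors $1+O(1/n)$, there are $n^4/6$ three-edge stars, each with $m_T=2n^{-3}$, and $n^4/2$ three-edge paths, each with $m_T=n^{-3}$. In $\EE f_2^3$, the six orderings of the wedges of a three-edge star give the main term, and the other terms total $O(n^{-3}q^{-4})=o(1)$. Therefore, up to additive errors $o(1)$,
\[
a_2=\frac1{2nq^2},\qquad a_3=\frac7{6n^2q^3},\qquad\EE f_2^3=-\frac1{n^2q^3}.
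\]
The minimum of $\Lambda_6$ on $[0,1]$ is within $O((\EE f_2^3)^2/a_2)=o(1)$ of $\Lambda_6(1/2)=-(a_2+a_3)/8+\EE f_2^3/16$. Theorem~\ref{thm:risk} now yields \eqref{eq:pm}.

\section{Concluding remarks and future directions}

The exact formula and the efficient test require $q\ge n^\varepsilon p_*$, and the degree of the running time grows as $\varepsilon\to0$. Closer to $p_*$ we have proved only Theorem~\ref{thm:near}, and we have not shown that its exponents are attained efficiently. When $q/p_*$ is bounded, the terms of \eqref{eq:Lambda} need not decrease, and some resummation seems necessary. Finally, bounded degree is used in Lemma~\ref{lem:polymer}. Our results therefore do not cover the formal expansion for planted cliques proposed in \cite{WM}.

\appendix

\section{Proofs for the cluster expansion}\label{app:ce}

\subsection{Proof of Lemma~\ref{lem:polymer}}

\paragraph{The polymers}
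Write the factor of $e$ in \eqref{eq:Z} as $(1-\delta x_e)+(1+\delta)S_ex_e$ and expand:
\begin{equation}\label{eq:expand}
Z(x)=\sum_{J\subseteq\Gamma}\ \sum_{\phi:V(J)\hookrightarrow[n]}\frac{(1+\delta)^{|J|}}{(n)_{v(J)}}\,x^{\phi(J)}\prod_{e\notin\phi(J)}(1-\delta x_e).
\end{equation}
The falling factorial does not factor over the components of $J$, so we expand it as well. A \emph{linking} of a set $V$ of $v$ vertices of $\Gamma$ assigns to each $a\in V$ a finite, possibly empty, word in the alphabet $\{a'\in V:a'<a\}$. Each letter of this word is viewed as a link to $a$. The generating function of linkings by their number of links is $\prod_{i<v}(1-iy)^{-1}$. At $y=1/n$ it equals $n^v/(n)_v$, and at $y=1/v$ it is at most $e^v$. Give each link weight $1/n$. Then the linkings with at least $l$ links have total weight at most
\begin{equation}\label{eq:link}
e^v(v/n)^l\le e^{2v}\,l!\,n^{-l}.
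\end{equation}

For nonempty $J\subseteq\Gamma$, let $g(J)$ be the total weight of the linkings of $V(J)$ whose links, together with $J$, connect $V(J)$. Splitting an arbitrary linking into connected parts gives
\begin{equation}\label{eq:g}
\frac{n^{v(J)}}{(n)_{v(J)}}=\sum_{\{J_i\}}\prod_ig(J_i),
\end{equation}
where the sum is over partitions of $J$ into vertex-disjoint nonempty edge sets.

We use two types of polymers. The first is a pair $(J,\phi)$ as in \eqref{eq:expand}, with $J\ne\emptyset$. Its sites are $V(J)$, $\phi(V(J))$ and $\phi(J)$, and its weight is $(1+\delta)^{|J|}n^{-v(J)}g(J)$. The second is a single edge $e$, with the single site $e$ and weight $-\delta$. The representation of $Z$ follows from \eqref{eq:expand} and \eqref{eq:g}. Invariance is clear, and \eqref{eq:g} computes $g$ recursively.

\paragraph{A counting bound}
Let $\beta=2^{r+1}\Delta$, and let $V_0$ be a set of vertices of $\Gamma$. Keep each edge of $\Gamma$ independently with probability $1/(2\Delta)$. Let $J'$ be an edge set all of whose components meet $V_0$. With probability at least $(2\Delta)^{-|J'|}2^{-|V_0|-r|J'|}$, it is the union of the kept components that meet $V_0$. Hence $\sum_{J'}\beta^{-|J'|}\le2^{|V_0|}$. In particular, the sum over nonempty connected sets through a given vertex is at most $1$. The sum of $\beta^{-|J''|}$ over sets $J''$ with $l$ components is thus at most $n^l/l!$.

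Set $K=2^{r+3}e^{2r}\beta$, and let $u\ge1$ and $|V_0|\le ru$. Consider vertex-disjoint families $\{J_i\}$ in which every $J_i$ meets $V_0$. Split their union $J$ into the part $J'$ formed by the components meeting $V_0$, and the rest $J''$. We claim that
\begin{equation}\label{eq:count}
\sum_{\{J_i\}:\,|J'|\ge u}\ \prod_ig(J_i)(2/K)^{|J_i|}\le\frac12 .
\end{equation}
Fix $J$, and let $J''$ have $l$ components. Each of them must be connected to $J'$, which takes at least $l$ links. By \eqref{eq:link}, the families with union $J$ contribute at most $l!\,n^{-l}\beta^{-|J|}2^{-(r+2)|J|}$. Since $|J|\ge u+l$, the total is at most $2^{ru}\sum_{l\ge0}2^{-(r+2)(u+l)}\le1/2$.

\paragraph{Proof of (i)}
We have $1+\delta\le2$, and each $J$ has at most $n^{v(J)}$ injections. For a vertex of $\Gamma$, the case $u=|V_0|=1$ of \eqref{eq:count} gives the bound $1/2$. At most $v(J)n^{v(J)-1}$ injections hit a given observed vertex, so averaging over the vertices of $\Gamma$ gives $1/2$ again. For an edge, the sum is at most that of one of its vertices plus $\delta/K$. The sum over all polymers is at most $rk/2+N\delta/K\le rk$.

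\paragraph{Proof of (ii)}
The case $U=\emptyset$ is trivial. A cover of $U\ne\emptyset$ by polymers $(J_i,\phi_i)$ of the first type determines, by inverting the $\phi_i$, an embedding $\iota$ of $U$ into $\Gamma$. The number of embeddings is $(n)_{v(U)}\PP(U\subseteq S)\le n^{v(U)}p_*^{|U|}$. Given $\iota$ and $\{J_i\}$, there are at most $n^{v(J)-v(U)}$ choices for the maps $\phi_i$. By \eqref{eq:count} with $V_0=\iota(V(U))$ and $u=|U|$, these covers contribute at most $p_*^{|U|}$. Allowing the second type gives at most $(p_*+\delta/K)^{|U|}\le(2p_*)^{|U|}$. \qed

\subsection{Proof of Proposition~\ref{prop:rep}}

Given $M\ge2$ colors, a \emph{configuration} is a set of pairs (polymer, color) in which each color class is compatible. We use the notation for tuples also for configurations. In particular, connectivity refers to shared sites regardless of color.

\begin{lemma}\label{lem:explore}
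The sum of $\bar w(\omega)(2p_*)^{-\ex(\omega)}(4^{3r}M)^{-|\omega|}$ over connected configurations containing a given site $v$ is at most $1$. The sum over all connected configurations is at most $rk$.
\end{lemma}

\begin{proof}
We describe a random procedure that outputs each $\omega$ with at least the stated probability. Start with a uniformly random color and a polymer containing $v$, drawn with probability $\bar w(\gamma)$. A \emph{slot} is a pair consisting of a site of a drawn polymer and a color. Each slot is examined once, and is then declared \emph{occupied} with probability $1/M$. Repeat the following until all slots have been examined.
\begin{itemize}
\item If some color has unexamined edge slots, take the first such color and examine all of them. Let $U$ be the set of edges declared occupied. Draw a cover $\cC$ of $U$ with probability $\bar w(\cC)(2p_*)^{-|U|}$, and add it in that color.
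\item Otherwise, examine the first unexamined vertex slot. If it is occupied, draw a polymer containing its site with probability $\bar w(\gamma)$, and add it in the color of the slot.
\end{itemize}
By Lemma~\ref{lem:polymer}, the probabilities in each draw sum to at most $1$. With the remaining probability the procedure aborts.

Fix $\omega$, and consider the following run. It starts with a member of $\omega$, declares a slot occupied exactly when an undrawn member of that color contains that site, and draws those members. As $\omega$ is connected, the output is $\omega$. No undrawn member ever fills a slot examined at an earlier step. So in an edge step, $U$ is exactly the set of previously seen edges in the new polymers. In a vertex step, the new polymer has no previously seen edge. It follows that the sizes of the sets $U$ add up to $\ex(\omega)$.

The initial color and the occupied slots cost at most $|\omega|$ factors $1/M$ in total. The other slots cost a factor at least $(1-1/M)^{3rM|\omega|}\ge4^{-3r|\omega|}$. This proves the first bound. For the second, draw the initial polymer from all polymers, with probability $\bar w(\gamma)/(rk)$.
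\end{proof}

We use the Koteck\'y--Preiss theorem \cite{KP} in the following form \cite[Theorem~5.4]{FV}. Consider finitely many objects $\omega$ with nonempty site sets $\Sigma(\omega)$ and complex weights $W(\omega)$. Suppose that $\sum_{\omega:\,v\in\Sigma(\omega)}|W(\omega)|e^{|\Sigma(\omega)|}\le1$ for every site $v$. Then the sum of $\prod W(\omega)$ over site-disjoint families is the exponential of its cluster expansion. This is an absolutely convergent power series in the weights, of modulus at most $\sum_\omega|W(\omega)|e^{|\Sigma(\omega)|}$.

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
A tuple in the definition of $Z^{[s]}$ has $P_\omega(D)\ge1$ proper $D$-colorings, and a configuration with $j$ members comes from $j!$ colored tuples. Hence
\[
Z^{[s]}(x)=\sum_\omega a_s(\omega)w(\omega)x^\omega,
\]
where $\omega$ ranges over configurations with $D$ colors. Here $a_s(\omega)=P_\omega(s)/P_\omega(D)$ if every component has at most $D$ members, and $a_s(\omega)=0$ otherwise. The coefficient $a_s$ is multiplicative over components. Therefore $|a_s(\omega)|\le(C_D\alpha)^{|\omega|}$ for $|s|\le\alpha$.

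Give each replica its own $D$ colors, so that $M=\ell D$. The expectation in the proposition is the sum, over configurations $\omega=\omega_1\cup\dots\cup\omega_\ell$, of
\[
W(\omega)=w(\omega)\,\EE\chi^\omega\,\prod_{i=1}^\ell a_{s_i}(\omega_i)z_i^{|\omega_i|}.
\]
Distinct components share no edge, so $W$ is multiplicative over components. The expectation is thus a sum over site-disjoint families of connected configurations.

We have $\EE\chi_e=0$ and $\EE|\chi_e|^m\le q^{1-m}$ for $m\ge2$. So $W(\omega)=0$ unless every edge of $\omega$ is used at least twice, in which case $\ex(\omega)\ge|\omega|/2$ and
\[
|\EE\chi^\omega|\le q^{-\ex(\omega)}\le(2p_*)^{-\ex(\omega)}(2\eta)^{|\omega|/2}.
\]
Consequently
\[
|W(\omega)|e^{|\Sigma(\omega)|}\le\bar w(\omega)(2p_*)^{-\ex(\omega)}\big(C_DKe^{3r}\alpha\varrho\sqrt{2\eta}\big)^{|\omega|}.
\]
If $c$ is small, the last bracket is at most $(4^{3r}M)^{-1}$. Lemma~\ref{lem:explore} then verifies the Koteck\'y--Preiss condition and gives $|\Psi|\le rk$. The bounds on the weights are uniform on the polydisc, so $\Psi$ is analytic. All weights vanish at $\mathbf z=\mathbf 0$.
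\end{proof}

\section{Analysis of the pruned statistic}\label{app:test}

In this appendix and the next, $q\ge n^\varepsilon p_*$. We replace $p_*$ by $qn^{-\varepsilon}$, so that $\eta=n^{-\varepsilon}$ and the algorithm need not compute \eqref{eq:spread}. Put
\[
\xi=NR^{1-D}.
\]
By taking $D$ large, we can make $\xi$ smaller than any given negative power of $n$. Recall that $F=f_1+\dots+f_D$.

\subsection{Definition of the statistic}

For an edge $e$ and a graph $A$, let
\[
Y_e(A)=\sum_{\substack{\omega\text{ cluster},\ |\omega|\le D^2\\ e\in E(\omega)}}|w(\omega)|\,p_*^{-1-\ex(\omega)}\prod_{e'\in E(\omega)\setminus\{e\}}\Big(1+\frac{A_{e'}}q\Big),\qquad Y(A)=\sum_{e\in\cE}\big(\sqrt\eta\,Y_e(A)\big)^D .
\]
We can write $Y(A)=\sum_Ty_TA^T$, with $y_T\ge0$ and $|T|\le D^3$. Call $A$ \emph{tame} if $Y(A)\le1$. Subgraphs of a tame graph are tame, and a tame graph has $Y_e\le\eta^{-1/2}$ for every $e$.

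\begin{lemma}\label{lem:Y}
We have $\sum_Ty_Tq^{|T|}=\EE Y=O(\xi)$. Moreover, every copy of $\Gamma$ is tame.
\end{lemma}

\begin{proof}
Expand $Y_e^D$, concatenate the $D$ clusters, and use $\EE(1+A_{e'}/q)^m=O(p_*^{1-m})$ for $1\le m\le D$. This bounds $\EE Y_e^D$ by a constant times the sum of $|w(\omega)|p_*^{-1-\ex(\omega)}$ over clusters of size at most $D^3$ that contain $e$.

At the cost of another constant, order each cluster so that the first polymer contains $e$ and every later polymer shares a site with an earlier one. Let $U_i$ be the set of edges of $\gamma_i$ that equal $e$ or have appeared earlier. The summand is then $\prod_i|w(\gamma_i)|p_*^{-|U_i|}$. Given the earlier polymers, there are $O(1)$ choices for $U_i$. For each of them the sum of the $i$th factor is $O(1)$, by Lemma~\ref{lem:polymer}(ii) if $U_i\ne\emptyset$ and by Lemma~\ref{lem:polymer}(i) otherwise. Thus $\EE Y=O(N\eta^{D/2})=O(\xi)$.

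By symmetry $Y(S)$ does not depend on $S$, and its mean is $\sum_Ty_T\PP(T\subseteq S)\le\EE Y\le1$.
\end{proof}

\begin{definition}[The pruned statistic]
While the current graph is not tame, choose a nonempty subset $T$ of its edges with probability proportional to $y_T$, and delete it. Let $A^\circ$ be the tame graph obtained from $A$ in this way, and put $\widehat F=F(A^\circ)$.
\end{definition}

There are at most $N$ rounds, and $F$ and $Y$ are sums over polynomially many tuples of bounded size. So $\widehat F$ is computable in polynomial time.

\begin{proposition}\label{prop:test}
Uniformly in $0\le s\le1$, both $\EE_\cQ e^{s\widehat F}$ and $\EE_\cP e^{(s-1)\widehat F}$ are at most $(1+O(\xi))e^{\Lambda_D(s)}$.
\end{proposition}

\subsection{Exponential moments on tame graphs}

Call a product law $\pi$ on graphs \emph{admissible} if each edge has probability either $1$ or at most $q$. Its \emph{core} is the set of edges of probability $1$. Let
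\[
H_\pi(y)=\sum_{j=1}^D\frac{y^j}{j!}\kappa_j^\pi(F).
\]

\begin{lemma}\label{lem:lip}
Suppose that admissible laws $\pi$ and $\pi'$ differ only at $e$, and that the core of $\pi$ is tame. Then $H_\pi(y)-H_{\pi'}(y)=O(1)$ for complex $|y|\le\eta^{-1/2}$.
\end{lemma}

\begin{proof}
Expand $\kappa_j(F)$ into joint cumulants of the monomials of $j$ clusters, and let $\omega$ be the concatenation of these clusters. By independence, a term vanishes unless the $j$ clusters are connected through shared edges. In that case $\omega$ is a cluster with $|\omega|\le D^2$ and $\ex(\omega)\ge j-1$. Each $\omega$ arises $O(1)$ times, and terms with $e\notin E(\omega)$ are the same under both laws.

A joint cumulant is a bounded combination of products of moments, and each such product factors over edges. An edge of multiplicity $m$ contributes at most $q^{-m}$ in absolute value. It contributes $O(q^{1-m})$ if its probability is at most $q$. Let $G$ be the core of $\pi$. Under either law, a term containing $e$ is therefore at most a constant times
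\[
|w(\omega)|\,q^{-1-\ex(\omega)}\prod_{e'\in E(\omega)\setminus\{e\}}(1+G_{e'}/q).
\]
Since $q^{-1-\ex(\omega)}\le\eta^jp_*^{-1-\ex(\omega)}$, the two values of $\kappa_j(F)$ differ by $O(\eta^jY_e(G))=O(\eta^{j-1/2})=O(\eta^{j/2})$.
\end{proof}

\begin{lemma}\label{lem:exp}
For admissible $\pi$ and real $|y|\le1$, we have $\EE_\pi[e^{yF}\one\{A\text{ tame}\}]\le(1+O(\xi))e^{H_\pi(y)}$.
\end{lemma}

\begin{proof}
Reveal the edges one at a time. Let $\pi_i$ be the conditional law after $i$ steps, and let $I_i$ be the indicator that its core is tame. Then $I_i\le I_{i-1}$ and $H_{\pi_N}(y)=yF$. Suppose that $I_{i-1}=1$, and consider the entire function
\[
y\mapsto\EE_{\pi_{i-1}}\exp\big(H_{\pi_i}(y)-H_{\pi_{i-1}}(y)\big)-1 .
\]
It vanishes to order at least $D+1$ at zero, by the tower property of conditional moment generating functions. By Lemma~\ref{lem:lip} it is $O(1)$ for $|y|\le\eta^{-1/2}$. The Schwarz lemma makes it $O(\eta^{D/2})$ for $|y|\le1$. Hence $\EE_\pi[e^{H_{\pi_i}(y)}I_i]$ grows by a factor at most $1+O(\eta^{D/2})$ in each of the $N$ steps.
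\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

Since $y_\emptyset\le1/2$, each round chooses a given $T$ with probability at most $2y_T$. So, given $A$, the probability that the total deleted set is $B$ is at most
\[
\mu(B)=\sum_{m\ge0}\ \sum_{T_1\sqcup\dots\sqcup T_m=B}\ \prod_{i=1}^m2y_{T_i},
\]
where the $T_i$ are nonempty and ordered. For any constant $C$, Lemma~\ref{lem:Y} and $|T|\le D^3$ give
\begin{equation}\label{eq:mu}
\sum_B\mu(B)(Cq)^{|B|}\le\sum_{m\ge0}\Big(\sum_T2y_T(Cq)^{|T|}\Big)^m=1+O(\xi).
\end{equation}

Consider $\cP$, and let $y=s-1$. Let $\pi(S,B)$ be the product law in which $B$ is absent, $S\setminus B$ is present, and the other edges have probability $p$. This is the law of $A\setminus B$ given $S$ and the event $B\subseteq A$. Since $A^\circ$ is tame,
\[
\EE_\cP e^{y\widehat F}\le\sum_B\mu(B)\,\EE_S\Big[p^{|B\setminus S|}\,\EE_{\pi(S,B)}\big[e^{yF}\one\{A\text{ tame}\}\big]\Big].
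\]
We pass from $\pi(S,\emptyset)$ to $\pi(S,B)$ by changing one edge at a time. All the cores are subgraphs of $S$, so they are tame. Lemma~\ref{lem:lip} gives $H_{\pi(S,B)}(y)\le H_{\pi(S,\emptyset)}(y)+O(|B|)$.

As $F$ is invariant under relabeling, it has the same law under $\pi(S,\emptyset)$ as under $\cP$. By \eqref{eq:cumsum}, $H_{\pi(S,\emptyset)}(y)=\Lambda_D(s)+O(\xi)$. Finally,
\[
\EE_S\,p^{|B\setminus S|}\le\sum_{T\subseteq B}p_*^{|T|}p^{|B\setminus T|}\le(2q)^{|B|}.
\]
Lemma~\ref{lem:exp} and \eqref{eq:mu} now give the bound under $\cP$. The bound under $\cQ$ follows in the same way, with $S=\emptyset$, $y=s$, and $q$ in place of $p$. \qed

\section{Analysis of the likelihood ratio}\label{app:lr}

\subsection{Complex moments}

For $0<s\le1$, the weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:Theta}
\Theta_s:=(1-s)e^{s\widehat F}+sLe^{(s-1)\widehat F}-L^s\ge0 .
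\end{equation}
By Proposition~\ref{prop:test}, it follows that
\begin{equation}\label{eq:upper}
\EE L^s\le(1+O(\xi))e^{\Lambda_D(s)}.
\end{equation}

\begin{proposition}\label{prop:complex}
Uniformly in $\zeta=s+i\theta$ with $0<s\le1$ and $|\zeta|\le R$,
\[
\EE L^\zeta=e^{\Lambda_D(\zeta)}+O(\xi)\,e^{\Lambda_D(s)}.
\]
\end{proposition}

\begin{proof}
Let $X(z)=Z^{[\zeta/2]}(z\chi)$ and $h(z)=Z(z\chi)\,X(z)\,Z^{[-1-\zeta/2]}(z\chi)$. The three exponents in $h$ sum to zero, so they contribute nothing to $u$. Corollary~\ref{cor:rep}, with at most eight replicas, gives for $|z|=2R$
\begin{align*}
\EE|X(1)|^2&=(1+O(\xi))e^{\Lambda_D(s)},\\
\EE|X(1)h(z)|^2&=(1+O(\xi))e^{\Lambda_D(s)},\\
\EE X(1)^2&=(1+O(\xi))e^{\Lambda_D(\zeta)}.
\end{align*}
In particular $e^{\Lambda_D(\zeta)}=O(e^{\Lambda_D(s)})$.

Let $\cG$ be the event that $h$ has no zero in $|z|\le R$. Since $h(0)=1$, Jensen's formula shows that the mean of $|h|^2$ over $|z|=2R$ is always at least $1$, and is at least $4$ on $\cG^c$. Averaging the second estimate over the circle and subtracting the first yields
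\begin{equation}\label{eq:bad}
\EE\big[|X(1)|^2\one_{\cG^c}\big]=O(\xi)e^{\Lambda_D(s)}.
\end{equation}

On $\cG$, both $Z(z\chi)$ and $X(z)$ are products of at most $DN$ factors $1-z/z_j$ with $|z_j|>R$. Their logarithms at $z=1$ are therefore within $O(NR^{-D})$ of their Taylor polynomials of degree $D$. These take the values $F$ and $\zeta F/2$. The first logarithm is real, since $Z(z\chi)$ is positive on $[0,1]$. Hence
\[
L^\zeta=(1+O(\xi))X(1)^2\qquad\text{on }\cG.
\]
Taking moduli and using \eqref{eq:bad} gives $\EE[L^s\one_\cG]=(1+O(\xi))e^{\Lambda_D(s)}$. By \eqref{eq:upper}, this forces $\EE[L^s\one_{\cG^c}]=O(\xi)e^{\Lambda_D(s)}$. Therefore $\EE L^\zeta=\EE X(1)^2+O(\xi)e^{\Lambda_D(s)}$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:renyi}}

Let $\psi(s)=\log\EE L^s$. Proposition~\ref{prop:complex} gives $\psi(s)=\Lambda_D(s)+O(\xi)$ on $(0,1]$, which is the first statement.

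We have $\psi'(1)=\KL(\cP\|\cQ)$. Whenever $L>0$, we have $|\log L|\le N\log(1/p)+\log n!$, and $p\ge1/N$. Since $\psi''$ is a variance of $\log L$, it is $O(n^{2r+1})$. Also $\Lambda_D''=O(k)$ on $[0,1]$, by \eqref{eq:cum}. Comparing difference quotients on $[1-\sqrt\xi,1]$ gives $\psi'(1)=\Lambda_D'(1)+O(n^{2r+1}\sqrt\xi)$. It remains to take $D$ large. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}

Proposition~\ref{prop:rep} gives $\sigma^2\le rk$, so we may assume that $\xi\sigma\to0$. By Lemma~\ref{lem:shape}, $\Lambda_D''(\zeta)=(1+o(1))\sigma^2$ uniformly in $|\zeta|\le2R^{3/4}$. Since $\Lambda_D(0)=\Lambda_D(1)=0$, the minimum in the theorem is attained at a point $s=1/2+t/\sigma^2+o(1)$, where $\Lambda_D'(s)=t$. Write $m_t=\Lambda_D(s)+(1-s)t$.

For $x\ge0$, Fourier inversion gives
\[
\min(x,e^t)=\frac1{2\pi}\int_{\mathbb R}\frac{x^\zeta e^{(1-\zeta)t}}{\zeta(1-\zeta)}\,d\theta,\qquad\zeta=s+i\theta .
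\]
Apply this with $x=Le^{\mathsf g}$, where $\mathsf g\sim\mathcal N(0,1/R)$ is independent of $A$. Replacing $L$ by $Le^{\mathsf g}$ changes $\min(L,e^t)$ by a factor between $e^{-|\mathsf g|}$ and $e^{|\mathsf g|}$. Thus
\[
\cR_t^*=\frac{1+o(1)}{2\pi}\int_{\mathbb R}\frac{\EE L^\zeta\;e^{(1-\zeta)t}\,e^{\zeta^2/(2R)}}{\zeta(1-\zeta)}\,d\theta .
\]
By \eqref{eq:upper}, the range $|\theta|>R^{3/4}$ contributes $O(e^{m_t-\sqrt R/2})$. In the remaining range, replacing $\EE L^\zeta$ by $e^{\Lambda_D(\zeta)}$ costs $O(\xi e^{m_t})$, by Proposition~\ref{prop:complex}. Both errors are $o(e^{m_t}/\sigma)$. Finally, uniformly in $|\theta|\le R^{3/4}$,
\[
\Lambda_D(\zeta)+(1-\zeta)t=m_t-(1+o(1))\sigma^2\theta^2/2 .
\]
Rescale $\theta$ by $1/\sigma$ and apply dominated convergence. This gives
\[
\cR_t^*=\frac{(1+o(1))\,e^{m_t}}{\sqrt{2\pi}\,\sigma\,s(1-s)},
\]
and $s(1-s)=1/4-t^2/\sigma^4+o(1)$. \qed

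\subsection{Proof of Theorem~\ref{thm:test}}

Take $s$ and $m_t$ as above; $s$ is bounded away from $0$ and $1$. Propositions~\ref{prop:test} and~\ref{prop:complex} show that the quantity in \eqref{eq:Theta} satisfies $\EE\Theta_s=O(\xi)e^{\Lambda_D(s)}$.

Put $x=Le^{-t}$, and let $\mathcal B$ be the event that $\varphi_t\ne\one\{L>e^t\}$. Then
\[
\cR_t(\varphi_t)-\cR_t^*=e^t\,\EE\big[|x-1|\one_{\mathcal B}\big].
\]
As a function of $\widehat F$, the quantity $\Theta_s$ decreases up to $\log L$ and increases afterwards. On $\mathcal B$, the point $t$ lies between $\log L$ and $\widehat F$. So on $\mathcal B$, for a constant $c'>0$,
\[
\Theta_s\ge e^{st}(1-s+sx-x^s)\ge c'e^{st}\min(|x-1|,|x-1|^2).
\]
Distinguishing whether or not $|x-1|\le\sqrt\xi$, we obtain
\[
|x-1|\one_{\mathcal B}\le2\sqrt\xi\,\min(x,1)+\frac{e^{-st}\Theta_s}{c'\sqrt\xi}.
\]
The excess risk is therefore at most $2\sqrt\xi\,\cR_t^*+O(\sqrt\xi\,e^{m_t})$. By Theorem~\ref{thm:risk} this is $O(\sigma\sqrt\xi)\cR_t^*$. Taking $D$ large completes the proof. \qed

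\section{Proofs near the spread threshold}\label{app:near}

We prove Theorem~\ref{thm:near} under Assumption~\ref{as} alone. Now $kR^{-D}$ may be large, so the zeros considered in Appendix~\ref{app:lr} can no longer be excluded. Let $\psi(s)=\log\EE L^s$. Fix integers $0<j<m$, and put $X_\pm(z)=Z^{[\pm1/(2m)]}(z\chi)$.

\subsection{Lower bound}

Let $s=j/m$ and $V=|X_-(1)|^{2m}$. H\"older's inequality gives
\[
\big(\EE[LV^{1-s}]\big)^{2-s}\le\EE L^s\cdot\big(\EE[L^2V^{2-s}]\big)^{1-s}.
\]
Both $LV^{1-s}$ and $L^2V^{2-s}$ are products of boundedly many replicas whose exponents sum to $s$. Corollary~\ref{cor:rep} therefore gives
\begin{equation}\label{eq:lo}
\psi(s)\ge\Lambda_D(s)-O(kR^{-D}).
\end{equation}

\subsection{Upper bound}

Let $s=i+j/m$ with $i\in\{0,1\}$, and let $h=X_+X_-$. For every $z$, the weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
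L^s|h(z)|^{2j(m-j)/m}\le U(z):=L^i|X_+(z)|^{2j}+L^{i+1}|X_-(z)|^{2(m-j)}.
\end{equation}
The value $h(1)$ may be tiny, so we move to a nearby point. Let $h^*(\rho)=\max_{|z-1|=\rho}|h(z)|$, let $\ell=\lceil D\log_2R\rceil$, and let $\rho=2^{-\ell}$. Since $h(0)=1$, we have $h^*(2)\ge h^*(1)\ge1$. Hadamard's three-circles theorem gives
\[
h^*(\rho)\,h^*(2)^\ell\ge h^*(1)^{\ell+1}\ge1 .
\]
Evaluating \eqref{eq:amgm} at a point where $h^*(\rho)$ is attained, we get
\[
L^s\le h^*(2)^{2m\ell}\max_{|z-1|=\rho}U(z).
\]
The functions $U$ and $|h|^{2m\ell}$ are nonnegative and subharmonic. By the Poisson formula, the maximum of such a function on a circle is at most three times its mean on the concentric circle of twice the radius. Hence
\[
\EE L^s\le9\max_{|z-1|=2\rho,\ |z'-1|=4}\EE\big[U(z)\,|h(z')|^{2m\ell}\big].
\]
The expectation is a sum of two moments of $O(\log R)$ replicas, so Corollary~\ref{cor:rep} applies. The replicas in $h$ cancel in $u$, and both moments have $u_b=s+O(\rho)$ for $b\le D$. By \eqref{eq:cum}, $\cK_D(u)=\Lambda_D(s)+O(k\rho)$. As $\rho\le R^{-D}$, we conclude that
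\begin{equation}\label{eq:hi}
\psi(s)\le\Lambda_D(s)+O(1+kR^{-D}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:near}}

Apply \eqref{eq:lo} and \eqref{eq:hi} with $D'=4(D+1)$ in place of $D$. Then $R^{-D'}=\eta^{(D+1)/2}$, and $\Lambda_{D'}(s)-\Lambda_D(s)=O(k\eta^{(D+1)/2})$ by \eqref{eq:cum}. This proves \eqref{eq:asymp}.

Now suppose that $\sigma\to\infty$ and $\sigma^2\ge k\eta^a$. Choose $D>8a$, so that $1+kR^{-D}=o(\sigma^2)$. Lemma~\ref{lem:shape} gives $\Lambda_D(s)=\binom s2\sigma^2+o(\sigma^2)$ on $[0,2]$. By \eqref{eq:lo} and \eqref{eq:hi}, $\psi(s)/\sigma^2\to\binom s2$ for rational $s\in(0,1)$. Convexity extends this to all $s\in(0,1)$.

Fix a small rational $\beta>0$. By convexity and \eqref{eq:hi},
\[
(1-\beta-o(1))\frac{\sigma^2}2\le\frac{-\psi(1-\beta)}\beta\le\KL(\cP\|\cQ)\le\frac{\psi(1+\beta)}\beta\le(1+\beta+o(1))\frac{\sigma^2}2 .
\]
Finally, let $\nu$ be the law with density proportional to $\sqrt L$ with respect to $\cQ$. Then
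\[
\cR_0^*=e^{\psi(1/2)}\,\EE_\nu e^{-|\log L|/2}\le e^{\psi(1/2)}.
\]
By Markov's inequality,
\[
\nu\big(\pm\log L\ge\beta\sigma^2\big)\le\exp\big(\psi(\tfrac12\pm\beta)-\psi(\tfrac12)-\beta^2\sigma^2\big)=\exp\big(-\beta^2\sigma^2/2+o(\sigma^2)\big)\to0 .
\]
Hence $\cR_0^*\ge\frac12\exp(\psi(1/2)-\beta\sigma^2/2)$. Since $\psi(1/2)\sim-\sigma^2/8$, letting $\beta\to0$ gives the last two statements. \qed

\end{document}
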